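# Sublevel Sets of Convex Functions from Noisy Evaluations: Local Minimax Complexity and the Limits of Instance Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy evaluations are needed to identify the set where an unknown Lipschitz convex function of $d$ variables is negative, when points with $|f|<\varepsilon$ may be labeled either way. Let $\Delta$ be the smallest number of simplices whose union is a correct answer, and let $\sigma^2$ be the noise variance. In every fixed dimension, the local minimax sample complexity is $\sigma^2\Delta/\varepsilon^2$, up to logarithmic factors and a constant rescaling of $\varepsilon$. One procedure attains this order without knowing $\Delta$. The worst-case complexity is $\widetilde\Theta(\sigma^2\varepsilon^{-(d+3)/2})$, with no differentiability assumption. We then ask whether one procedure can compete, on every function, with the best valid procedure tailored to that function. For $d\le3$, ours does so within polylogarithmic factors. For $d\ge7$, every procedure loses a factor polynomial in $1/\varepsilon$, even against competitors that must be polynomially more accurate.

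## 1 Introduction

In active level set estimation, a learner evaluates a function at points of its choice and must report where the function lies below a threshold. The problem is well studied for finitely many alternatives (Locatelli et al., 2016) and for kernel models (Gotovos et al., 2013). In many applications, however, the available prior knowledge is convexity.

Consider a planner who sets stock levels for several products and simulates the resulting cost. Expected holding and shortage costs are convex in the stock levels, and they have kinks when demand is discrete. The planner wants all plans whose expected cost is within budget. If this region is close to a simple polytope, few evaluations should suffice, however complicated the cost is elsewhere.

Existing guarantees cover special cases. Cheshire et al. (2020) determine the minimax rate of noisy thresholding under concavity in one dimension. Bachoc et al. (2021) obtain the rate $\varepsilon^{-(d-1)/2}$ for convex functions with Lipschitz gradients, from exact evaluations. Instance-specific guarantees are known for three neighboring problems: convex regression on an interval (Simchowitz et al., 2018), approximation of planar convex curves (Daskalakis et al., 2016), and classification of planar points with an exact separation oracle (Har-Peled et al., 2021). To our knowledge, two questions remain open for noisy convex level sets in every dimension $d\ge2$.

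- **Q1:** *Which property of a convex function determines the number of evaluations needed to identify its sublevel set?*
- **Q2:** *Can one procedure be nearly as efficient, on every function, as the best valid procedure for that function?*

Our contributions are as follows.

1. **Local minimax complexity (Q1).** The governing quantity is the number of simplices needed to represent a correct answer. We prove a lower bound around every reference function (Theorem 3.1) and match it with a single procedure (Theorem 5.1). The minimax rate follows (Corollary 5.1).
2. **Instance optimality for $d\le3$ (Q2).** At any given function, a valid procedure must pay for each facet of the simplest correct polytope (Theorem 3.2). Up to dimension three, this matches our upper bound (Corollary 5.2).
3. **Impossibility for $d\ge7$ (Q2).** A sublevel set can have a short certificate that is polynomially harder to find than to check (Theorem 5.2). Hence the answer to Q2 is negative in general. We do not resolve it for $d=4,5,6$.

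Our proofs use several established tools. Minimal caps come from the theory of economic cap coverings (Bárány and Larman, 1988), and Arya et al. (2017) group caps by volume to control their overlap. Clarkson (1993) treats polytope approximation as a hitting set problem. Probing a polytope from both sides goes back to Dobkin et al. (1986). Erickson (1996) lifts point–line incidences to halfspaces in $\mathbb R^5$, and Simchowitz et al. (2017) use truncation arguments for bandit lower bounds at moderate confidence.

Section 2 describes the model, Section 3 gives the lower bounds, and Sections 4 and 5 present the procedure and its guarantees. Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Observation Model and Set Guarantees

Let $\mathcal X=[-1,1]^d$. Let $\mathcal F$ be the class of convex functions on $\mathcal X$ that are $1$-Lipschitz in the Euclidean norm and nonnegative on $\partial\mathcal X$. Write $S_t(f)=\{x\in\mathcal X:f(x)\le t\}$.

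A procedure chooses points $x_t\in\mathcal X$ sequentially and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise. It stops after an almost surely finite number $N$ of observations and returns a set $\widehat S$. It is *$(\varepsilon,\delta)$-valid* on a class if, for every $f$ in that class,
$$
S_{-\varepsilon}(f)\subseteq\widehat S\subseteq S_\varepsilon(f)\quad\text{with probability at least }1-\delta .
$$
The class is $\mathcal F$ unless stated otherwise.

The dimension is fixed, and $c,C$ denote positive constants depending only on $d$. We assume $\delta\le1/10$, $\varepsilon\le\sigma$, and that $\varepsilon$ is below a sufficiently small constant. Set
$$
L=\log(1/\varepsilon),\qquad \Gamma=\sigma^2\varepsilon^{-2}\log(1/\delta),\qquad \kappa=3(d+1).
$$

### 2.2 Local and Instance-Specific Benchmarks

Define the neighborhood $\mathcal N(f,\varepsilon)=\{g\in\mathcal F:f\le g\le f+\kappa\varepsilon\}$. The two benchmarks are
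$$
\mathrm{LOC}(f,\varepsilon,\delta)=\inf_{\text{valid on }\mathcal N(f,\varepsilon)}\ \sup_{g\in\mathcal N(f,\varepsilon)}\mathbb E_gN,
\qquad
\mathrm{OPT}(f,\varepsilon,\delta)=\inf_{\text{valid on }\mathcal F}\mathbb E_fN .
$$
The first is a local minimax cost in the spirit of Wang et al. (2018): the procedure already knows the function to within $\kappa\varepsilon$. In the second, the procedure must be valid everywhere but is charged only at $f$.

### 2.3 Polyhedral Complexity

Let $\Delta(f,\varepsilon)$ be the smallest number of simplices whose union lies between $S_{-\varepsilon}(f)$ and $S_\varepsilon(f)$. The simplices may overlap or be degenerate. Let $F(f,\varepsilon)$ be the smallest number of closed halfspaces whose intersection lies between these sets. Both numbers are defined as zero if $S_{-\varepsilon}(f)$ is empty.

The tolerance is measured in function value. Its spatial width is therefore unknown, and it can be small in some directions and large in others.

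## 3 The Unavoidable Cost of Identifying a Sublevel Set

If a sublevel set needs many simplices, then many points near its boundary can be relabeled independently by small perturbations.

**Lemma 3.1.** *For every $f\in\mathcal F$, there are $m\ge c\Delta(f,\kappa\varepsilon)/L$ points $x_i\in\mathcal X$ and $1$-Lipschitz affine functions $\ell_i\le f+\kappa\varepsilon$ such that*
$$
f(x_i)=-\varepsilon,\qquad \ell_i(x_i)=2\varepsilon,\qquad \ell_i(x_j)\le-\varepsilon\quad(j\ne i).\tag{1}
$$

**Theorem 3.1 (Local minimax lower bound).** *For every $f\in\mathcal F$,*
$$
\mathrm{LOC}(f,\varepsilon,\delta)\ge c\,\Gamma\,\Delta(f,\kappa\varepsilon)/L .
$$

The expensive function in this theorem is a perturbation of $f$. At $f$ itself, we obtain a bound in terms of facets.

**Theorem 3.2 (Instance-specific lower bound).** *If $f\in\mathcal F$ and $f\ge3\varepsilon$ on $\partial\mathcal X$, then*
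$$
\mathrm{OPT}(f,\varepsilon,\delta)\ge c\,\Gamma\,F(f,2\varepsilon)/L .
$$

## 4 Alternating Cuts and Hulls (ACH)

ACH maintains a polytope $O$ containing $S_{-\varepsilon}(f)$ and a finite set $I\subseteq S_{-\varepsilon/2}(f)$. Each round adds an affine constraint to $O$ or a point to $I$. The procedure stops when $O\subseteq\operatorname{conv}I$.

**Subroutines.** Put $\eta=\varepsilon/50$ and $\alpha=16^{-d}\eta$. A *reading* at $x$ is an average of fresh observations at $x$.

**Lemma 4.1.** *If all readings have error at most $\alpha$, the following routines are available. Their running lengths are bounded as stated regardless of the errors.*

1. *$\mathrm{Min}(\varphi)$ applies to $\varphi=f+\ell$ or $\varphi=\max\{f-t,\ell\}$, with $\ell$ affine and $\|\nabla\ell\|\le\sqrt d$. From $O(L^d)$ readings, it returns an $\eta$-minimizer and an estimate of $\min\varphi$ with error at most $\eta$.*
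2. *$\mathrm{Tangent}(x)$ uses $O(L^{2d})$ readings. It returns an affine $\ell\le f$ with $\|\nabla\ell\|\le\sqrt d$ and $\ell(x)\ge f(x)-\eta$.*
3. *$\mathrm{Bisect}(h,t)$ applies to a $1$-Lipschitz function $h$ on a segment of length $O(1)$, with $h\le t+\eta$ at the first endpoint and $h\ge t-\eta$ at the second. From $O(L)$ evaluations of $h$ with error at most $\eta$, it returns a point where $|h-t|\le2\eta$.*

**Algorithm 1 (ACH).** Set $t_1=-\varepsilon+7\eta$ and $t_2=-\varepsilon+15\eta$.

1. Run $\mathrm{Min}(f)$ to obtain $x_0$. If the estimated minimum exceeds $-\varepsilon+\eta$, return $\varnothing$. Otherwise set $I=\{x_0\}$ and $O=\mathcal X$.
2. While some vertex $z$ of $O$ lies outside $\operatorname{conv}I$, take a reading at $z$ and perform one of the following steps.
   - **Cut**, if the reading exceeds $t_1$. Obtain $x$ from $\mathrm{Bisect}(f,t_1)$ on $[x_0,z]$. Set $\ell=\mathrm{Tangent}(x)$ and replace $O$ by $O\cap\{\ell\le-\varepsilon\}$.
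   - **Expand**, otherwise. Choose a unit vector $u$ with $u\cdot z>u\cdot y$ for all $y\in I$. Define
   $$\varphi_a(y)=\max\{f(y)-t_2,\ a-u\cdot y\},\qquad h(a)=\min_{\mathcal X}\varphi_a.$$
   Obtain $a$ from $\mathrm{Bisect}(h,3\eta)$ on $[-\sqrt d,\sqrt d+1]$, evaluating $h$ by $\mathrm{Min}$. Add the point returned by $\mathrm{Min}(\varphi_a)$ to $I$.
3. Return $\operatorname{conv}I$.

**Calibration.** As a safeguard, ACH returns $\varnothing$ after $C_0\varepsilon^{-d}$ rounds, for a large constant $C_0$. It therefore takes at most $Q=\lceil C\varepsilon^{-d-1}\rceil$ readings. Each reading averages $\lceil2\sigma^2\alpha^{-2}\log(2Q^2/\delta)\rceil$ observations. With probability at least $1-\delta/Q$, all readings then have error at most $\alpha$. We call this event $\mathcal E$.

## 5 Theoretical Guarantees

### 5.1 Local and Worst-Case Evaluation Complexity

**Theorem 5.1.** *ACH is $(\varepsilon,\delta)$-valid. For every $f\in\mathcal F$ and $g\in\mathcal N(f,\varepsilon)$,*
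$$
\mathbb E_gN\le C\,\Gamma\,\bigl(1+\Delta(f,\varepsilon/2)\bigr)L^{3d+1}.
$$

Together with Theorem 3.1, this answers Q1. Whenever $\min f\le-\varepsilon$,
$$
cL^{-1}\Delta(f,\kappa\varepsilon)\ \le\ \frac{\mathrm{LOC}(f,\varepsilon,\delta)}{\Gamma}\ \le\ CL^{3d+1}\Delta(f,\varepsilon/2).
$$
ACH attains the upper bound without knowing the reference function. For example, if $S_0(f)$ is a polytope, then $\Delta$ stays bounded and the cost is $\widetilde O(\sigma^2/\varepsilon^2)$.

**Corollary 5.1 (Minimax rate).** *The infimum over $(\varepsilon,\delta)$-valid procedures satisfies*
$$
c\,\Gamma\varepsilon^{-(d-1)/2}\le\inf\sup_{f\in\mathcal F}\mathbb E_fN\le C\,\Gamma\varepsilon^{-(d-1)/2}L^{3d+2},
$$
*and ACH attains the upper bound.*

### 5.2 Instance Optimality for $d\le3$

**Corollary 5.2.** *Let $d\le3$. For every $f\in\mathcal F$ with $\min f\le-\varepsilon$ and $f\ge\varepsilon$ on $\partial\mathcal X$, ACH satisfies*
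$$
\mathbb E_fN\le CL^{3d+2}\,\mathrm{OPT}(f,\varepsilon/4,\delta).
$$

### 5.3 Failure of Instance Optimality for $d\ge7$

**Theorem 5.2.** *Let $d\ge7$. There is $c_*=c_*(d)>0$ with the following property. For fixed $\delta$, all sufficiently small $\varepsilon$, and every $(\varepsilon,\delta)$-valid procedure, some $f\in\mathcal F$ with $\min f\le-\varepsilon$ and $f\ge1/2$ on $\partial\mathcal X$ satisfies*
$$
\mathbb E_fN\ge\varepsilon^{-c_*}\,\mathrm{OPT}(f,\varepsilon^{1+c_*},\delta).
$$

The construction uses a polytope with many faces along which the spatial tolerance is very small. Each such face must be certified. A vertex can serve many faces at once, but a random perturbation of size $O(\varepsilon)$ makes most vertices unusable. A tailored procedure knows which vertices remain. Any other procedure must search for them or treat the faces separately, and both options are expensive.

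## 6 Conclusions and Discussion

The number of simplices in a correct answer determines the local minimax cost of identifying a convex sublevel set in every fixed dimension. Up to dimension three, it also determines the cost at each individual function. From dimension seven onward, no procedure attains the individual optimum on all functions at fixed confidence.

Instance optimality in dimensions four to six remains open. We have not optimized the logarithmic factors or the exponent $c_*$, and our bounds count observations only, not computation.

## Appendix A Proofs of the Main Results

We use the standard change-of-measure inequality (see Kaufmann et al., 2016, Lemma 1). Suppose a procedure is valid on $\{g,g'\}$ and $\mathbb E_gN<\infty$. Suppose also that, at some point $z$, one of the functions is at most $-\varepsilon$ and the other exceeds $\varepsilon$. The chain rule for relative entropy and data processing for the event $\{z\in\widehat S\}$ give
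$$
\mathbb E_g\sum_{t\le N}(g-g')^2(x_t)\ge2\sigma^2(1-2\delta)\log\frac{1-\delta}{\delta}\ge\sigma^2\log(1/\delta).\tag{2}
$$

### A.1 Proof of Theorem 3.1

Take the system of Lemma 3.1. Let $g=\max\{f,\ell_1,\dots,\ell_m\}$, and let $g_i$ be the same maximum without $\ell_i$. All these functions belong to $\mathcal N(f,\varepsilon)$. By (1), $g(x_i)=2\varepsilon$ and $g_i(x_i)=-\varepsilon$.

The difference $g-g_i$ lies in $[0,\kappa\varepsilon]$. It is positive only where $\ell_i$ is the unique largest term, so these differences are positive on disjoint sets. Summing (2) over $i$ gives $\mathbb E_gN\ge m\Gamma/\kappa^2$. ∎

### A.2 Proof of Theorem 3.2

We may assume $\min f\le-2\varepsilon$ and $n=\mathbb E_fN<\infty$. For each $x$, let $T_x$ be the affine support of $f$ at $x$ with smallest slope. This choice is Borel and $\|\nabla T_x\|\le1$. Let $Z=\{f=2\varepsilon\}$.

Say that finitely many supports *exclude* $Z$ if, at every $z\in Z$, one of them exceeds $-\varepsilon$. In that case, the polyhedron on which all of them are at most $-\varepsilon$ contains $S_{-\varepsilon}(f)$ and misses $Z$. It is connected, and $f>2\varepsilon$ on $\partial\mathcal X$, so it lies in $S_{2\varepsilon}(f)$. Thus every excluding family has at least $F:=F(f,2\varepsilon)$ members. The supports at an $\varepsilon$-net of $Z$ exclude $Z$, so $F\le C\varepsilon^{-d}$.

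For $z\in Z$, let $f_z$ be the supremum of all $1$-Lipschitz affine $\ell\le f$ with $\ell(z)\le-\varepsilon$. Each $T_x-3\varepsilon$ qualifies. Hence $f-3\varepsilon\le f_z\le f$, $f_z\in\mathcal F$, and $f_z(z)=-\varepsilon$. Moreover, $f_z(x)=f(x)$ whenever $T_x(z)\le-\varepsilon$.

Let $\mu$ be the expected sampling measure under $f$, divided by $n$. By (2),
$$
\mu\{x:T_x(z)>-\varepsilon\}\ge\theta:=\Gamma/(9n)\qquad\text{for every }z\in Z .
$$
These conditions describe open halfspaces in the $(d+1)$-dimensional space of affine functions. By the theorem of Haussler and Welzl (1987), $C\theta^{-1}\log(2/\theta)$ independent draws from a probability measure on this space meet all open halfspaces of measure at least $\theta$, with positive probability. Therefore $F\le C\theta^{-1}\log(2/\theta)$.

If $1/\theta<F$, then $\log(2/\theta)\le CL$. In either case $1/\theta\ge cF/L$, as required. ∎

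### A.3 Proof of Theorem 5.1

**Lemma A.1.** *Every simplex $T\subseteq\mathcal X$ has a partition into at most $CL^d$ cells with the following property. Let $x,y$ share a cell, and let $\ell$ be affine with $\|\nabla\ell\|\le\sqrt d$, $\ell\le(\kappa+1)\varepsilon$ on $T$, and $\ell(x)\ge-\varepsilon$. Then $\ell(y)>\ell(x)-\eta$.*

Run ACH on $g$ and work on $\mathcal E$. If step 1 returns $\varnothing$, then $\min g>-\varepsilon$ and the answer is correct. Otherwise $g(x_0)\le-\varepsilon+3\eta$.

Call two points *separated* if they can be named $x,y$ so that some affine $\ell\le g$ with $\|\nabla\ell\|\le\sqrt d$ satisfies $\ell(x)\ge-\varepsilon$ and $\ell(y)\le\ell(x)-\eta$.

**Cut rounds.** The point $x$ and function $\ell$ from a cut satisfy $|g(x)-t_1|\le2\eta$ and $\ell(x)\ge-\varepsilon+4\eta$. A later cut point $y$ lies on a segment from $x_0$ to a point where $\ell\le-\varepsilon$. Since $\ell(x_0)\le g(x_0)$, we have $\ell(y)\le-\varepsilon+3\eta$. Thus cut points are pairwise separated, and they lie in $S_{-\varepsilon/2}(g)$.

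**Expansion rounds.** Here $g(z)\le-\varepsilon+8\eta$. Bisection applies because $h(-\sqrt d)\le0$ and $h(\sqrt d+1)\ge1$. It gives $\eta\le h(a)\le5\eta$, so the added point $x$ satisfies
$$
g(x)\le t_2+6\eta\le-\varepsilon/2,\qquad u\cdot x\ge a-6\eta .
$$
Let $x^*$ maximize $u\cdot y$ over $S_{t_2}(g)$. Since $h(a)>0$, we have $u\cdot x^*<a$. The set $S_{t_2}(g)$ lies in the interior of $\mathcal X$, and $g(x_0)<t_2$. The optimality conditions therefore give $g(x^*)=t_2$ and a subgradient $\lambda u$ at $x^*$ with $0<\lambda\le1$.

The support $\ell(y)=t_2+\lambda u\cdot(y-x^*)$ satisfies $\ell(x)\ge t_2-6\eta=-\varepsilon+9\eta$. Every earlier $y\in I$ satisfies
$$
\ell(y)\le\ell(z)\le g(z)\le-\varepsilon+8\eta .
$$
Thus the points of $I$ are pairwise separated, and they lie in $S_{-\varepsilon/2}(g)$.

**Correctness.** Separated points are at distance at least $\eta/\sqrt d$, so the safeguard is not reached when $C_0$ is large. At termination,
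$$
S_{-\varepsilon}(g)\subseteq O\subseteq\operatorname{conv}I\subseteq S_{-\varepsilon/2}(g).
$$

**Cost.** Take $\Delta=\Delta(f,\varepsilon/2)$ simplices as in the definition. They cover $S_{-\varepsilon/2}(g)$ because $g\ge f$, and $g\le(\kappa+1)\varepsilon$ on each of them. By Lemma A.1, separated points cannot share a cell. There are therefore at most $C\Delta L^d$ rounds, each using $O(L^{2d})$ readings. The complement of $\mathcal E$ adds at most $\delta$ to the expected number of readings. Each reading costs at most $C\Gamma L$ observations. ∎

### A.4 Proofs of Corollaries 5.1 and 5.2

We bound the size $m\ge2$ of a system (1) by the argument of Dudley (1974). The unit vectors $u_i=\nabla\ell_i/\|\nabla\ell_i\|$ satisfy $u_i\cdot(x_i-x_j)\ge3\varepsilon$ for $j\ne i$. Hence
$$
\|(x_i+u_i)-(x_j+u_j)\|^2\ge4(x_i-x_j)\cdot(u_i-u_j)\ge24\varepsilon .
$$
The points $x_i+u_i$ lie on the boundary of $\operatorname{conv}\{x_j\}+B$, where $B$ is the unit ball. By nearest-point projection, this boundary is a $1$-Lipschitz image of a sphere of radius $O(1)$. Thus $m\le C\varepsilon^{-(d-1)/2}$.

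Lemma 3.1 at accuracy $\varepsilon/(2\kappa)$ now gives $\Delta(f,\varepsilon/2)\le CL\varepsilon^{-(d-1)/2}$. The upper bound in Corollary 5.1 follows from Theorem 5.1.

For the lower bound, take $f(x)=\|x\|-1/2$ and at least $c\varepsilon^{-(d-1)/2}$ unit vectors $u_i$ at mutual distances at least $\sqrt{24\varepsilon}$. Then $x_i=(1/2-\varepsilon)u_i$ and $\ell_i(x)=u_i\cdot x-1/2+3\varepsilon$ satisfy (1), and the argument of A.1 applies.

For $d\le3$, Euler's formula shows that a polytope defined by $F$ halfspaces is a union of $O(F)$ simplices. Hence $1\le\Delta(f,\varepsilon/2)\le CF(f,\varepsilon/2)$. Corollary 5.2 follows from Theorem 5.1 and from Theorem 3.2 at accuracy $\varepsilon/4$. ∎

### A.5 Proof of Theorem 5.2

Let $k$ be the largest even integer with $\varepsilon\le k^{-C_*}$, where the large constant $C_*$ is chosen below. We take $\varepsilon$ small enough that $k$ is large.

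**Step 1: the polytope.** Let
$$
W=\operatorname{conv}\{(m,m^2):m=1,\dots,k^{30}\}\times[0,1]^{d-7}.
$$
It has $M=2^{d-7}k^{30}$ vertices and $O(M)$ facets. Each vertex $w=(m,m^2,e)$ has an affine function $\chi_w$ that vanishes at $w$ and is at least $1$ at the other vertices. At $(m',m'^2,e')$, take $(m'-m)^2$ plus the Hamming distance between $e'$ and $e$.

Let $\mathcal P$ consist of the triples $p=(i,j,w)$ with integers $0\le i\le k$ and $0\le j\le4k^2$ and a vertex $w$ of $W$. Define
$$
v(p)=k^{-61}(i,j,i^2,ij,j^2,w)\in[-\tfrac12,\tfrac12]^d,\qquad K=\operatorname{conv}v(\mathcal P).
$$
Call $p$ *permanent* if $i\in\{0,k\}$, $j<k$, or $j>4k^2-k$. There are $O(k^2M)$ permanent points. The six pairs with $i+j\le2$ give affinely independent points in the first five coordinates. Hence the hull of the images of permanent points contains a ball of radius $r=ck^{-61}$, whose center we call $z_0$.

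A *line* consists of the points of $\mathcal P$ with fixed $w$ and $j=ai+b$, where $a\in\{1,\dots,k\}$ and $b\in\mathbb Z$. Its points occupy consecutive values of $i$, and its endpoints are permanent. A line is *special* if $k^2<b\le2k^2$. There are $J=k^3M$ special lines, and $|\mathcal P|\le5J$. Each special line has $k+1$ points, of which only the endpoints are permanent. Two special lines share at most one point, and each point lies on at most $k$ of them.

For a special line $\Phi$ with endpoints $p_0,p_k$ and midpoint $p_{k/2}$, put
$$
y_\Phi=\tfrac14v(p_0)+\tfrac12v(p_{k/2})+\tfrac14v(p_k),\qquad z_\Phi=(1-\rho)y_\Phi+\rho z_0,
$$
where $\rho\le1/2$ is chosen below. Let $A=\operatorname{conv}\{z_\Phi\}$ and $K_\theta=(1-\theta)K+\theta A$.

**Step 2: the functions.** For $p=(i,j,w)$ and $\Phi=(a,b,w)$, define affine functions on $\mathbb R^d$ by their values at $v(i',j',w')$:
$$
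\psi_p=(i'-i)^2+(j'-j)^2+\chi_w(w'),\qquad
\phi_\Phi=(j'-ai'-b)^2+\chi_w(w'),\qquad
\xi=\frac{4i'(k-i')}{k^2}.
$$
Set
$$
\ell_p=\varepsilon(6-28\psi_p),\qquad \ell_\Phi=\varepsilon(-1+6\xi-D\phi_\Phi).
$$
Note that $\ell_\Phi(y_\Phi)=2\varepsilon$. We choose the parameters in the following order.

- Take $D\ge12$ to be a fixed power of $k$ with $(12/D)\max_K\psi_p\le1/56$ for all $p$.
- Take $\rho$ to be a fixed negative power of $k$ such that $\ell_\Phi(z_\Phi)>\varepsilon$ for all $\Phi$.
- Take $C_*$ large enough that $\varepsilon\le\rho r$ and all $\ell_p,\ell_\Phi$ have slope at most $1/100$.

In particular, $A+\varepsilon B\subseteq K$. Define
$$
f_0(z)=\min_{0\le\theta\le1}\{\operatorname{dist}(z,K_\theta)-\varepsilon\theta\}.
$$
This function is $1$-Lipschitz, and it is convex because $\{(z,\theta):z\in K_\theta\}$ is convex. It satisfies $f_0\ge-\varepsilon$, with equality on $A$, and $f_0\le0$ on $K$. For $\theta'\ge\theta$, the inclusion $A+\varepsilon B\subseteq K$ gives $K_{\theta'}+(\theta'-\theta)\varepsilon B\subseteq K_\theta$. Consequently,
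$$
f_0=\operatorname{dist}(\cdot,K)\ \text{ outside }K,\qquad \{f_0\le-\theta\varepsilon\}\subseteq K_\theta.\tag{3}
$$

For a set $H$ of nonpermanent points, called *hidden*, let $f_H=\max\{f_0,\max_{p\in H}\ell_p\}$. The other points are *visible*, and $R$ denotes the visible nonpermanent points. We have $f_H\in\mathcal F$ and $f_H\ge1/2$ on $\partial\mathcal X$. Also $f_H(v(p))\le0$ for visible $p$. Finally, $f_H=-\varepsilon$ on $A$, because $\psi_p\ge(1-\rho)k^2/8$ there.

Let $\pi$ be the nearest-point projection onto $K$, and put $U_p=\{z:\psi_p(\pi z)<1/4\}$. These sets are disjoint, since $\psi_p+\psi_{p'}\ge1$ on $K$ for $p\ne p'$. By (3) and the slope bound, $(\ell_p-f_0)_+$ is at most $7\varepsilon$ and vanishes outside $U_p$. Thus hiding $p$ changes $f_H$ only on $U_p$, by at most $7\varepsilon$. Similarly, $\ell_\Phi-f_H\le6\varepsilon$ everywhere.

Make each nonpermanent point visible independently with probability $q=k^{-0.9}$. Put $\omega=\lceil k^{0.92}\rceil$. Call $H$ *good* if $|R|\le10k^{2.1}M$ and no line contains $\omega$ consecutive hidden points. Chernoff's inequality and a union bound show that $H$ is good with probability at least $1-1/k$.

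**Step 3: a good instance has a short certificate.** Let $H$ be good. Put $\varepsilon'=k^{-0.1}\varepsilon$ and $\theta=k^{-0.1}/3$, and let $V$ be the hull of the images of visible points. We claim that $K_\theta\subseteq V$.

Let $e_a=k^{-61}(0,0,1,a,a^2,0)$. Consider a distribution on a line of slope $a$, with mean $p$ and variance $\tau$ in the coordinate $i$. Its mean image is $v(p)+\tau e_a$. Using the nearest visible points on either side of $p$, we obtain, for every $p$ and $a$, some $\tau\in[0,\omega^2/4]$ with $v(p)+\tau e_a\in V$.

Apply this to the midpoint of a special line $\Phi$ of slope $a$, and also use its endpoints. Since $y_\Phi=v(p_{k/2})+(k^2/8)e_a$, convexity gives
$$
y_\Phi-\tau'e_a\in V\qquad\text{for }0\le\tau'\le k^2/8-\omega^2/4 .
$$
For any $p$, take $\tau$ as above and $\tau'=(1-\theta)\tau/(\theta(1-\rho))=O(k^{1.94})$. Then
$$
(1-\theta)v(p)+\theta z_\Phi=(1-\theta)\bigl(v(p)+\tau e_a\bigr)+\theta(1-\rho)\bigl(y_\Phi-\tau'e_a\bigr)+\theta\rho z_0\in V .
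$$
These points generate $K_\theta$, which proves the claim.

The polytope $K_\theta$ is the product of a homothetic copy of $W$ and a five-dimensional polytope with at most $5k^6$ vertices. It therefore has at most $O(M)+(5k^6)^5=O(M)$ facets.

Consider the following procedure for an unknown $g\in\mathcal F$. It computes all estimates to within $\varepsilon'/10$, with total failure probability at most $(\varepsilon')^d\le\delta/2$.

1. For each visible $p$, check that the estimate of $g(v(p))$ is at most $\varepsilon'/2$.
2. For each facet inequality $u\cdot z\le\beta$ of $K_\theta$, with $\|u\|=1$, use Lemma 4.1 to estimate $\min_z\max\{g(z),\ \beta-u\cdot z-\varepsilon'\}$. Check that the estimate exceeds $-0.85\varepsilon'$.
3. If all checks pass, return $V$. Otherwise run ACH with parameters $(\varepsilon',\delta/2)$.

If accurate estimates pass the checks, then $S_{-\varepsilon'}(g)\subseteq K_\theta\subseteq V\subseteq S_{\varepsilon'}(g)$. The procedure is therefore $(\varepsilon',\delta)$-valid.

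For $g=f_H$, accurate estimates pass the first check. If $f_H(z)\le-2\varepsilon'/3$, then $z+(\varepsilon'/3)B\subseteq K_\theta$ by (3) and Lipschitz continuity. Each minimum in the second check is thus at least $-2\varepsilon'/3$, and that check passes too.

Put $s=\lceil\sigma^2/(400\varepsilon^2)\rceil$. The checks use $O(k^{2.1}M)$ readings of $O(sk^{0.2}\log k)$ observations each. By Corollary 5.1, the fallback contributes $O(sk^{0.2})$ in expectation. Hence
$$
\mathrm{OPT}(f_H,\varepsilon',\delta)\le sMk^{2.4}\qquad\text{for every good }H.\tag{4}
$$

**Step 4: queries that serve several lines.** Call a special line $\Phi$ *active* at $z$ if $\ell_\Phi(z)>f_H(z)$. We claim that if distinct lines $\Phi,\Phi'$ are active at $z$, then they meet at a point $p\in R$ with $z\in U_p$.

Write $\pi z=\sum_p\lambda_pv(p)$ for a probability vector $\lambda$, and let $\mathcal P^\circ=\{p:0<i<k\}$. By (3) and the slope bound, activity implies $\ell_\Phi(\pi z)>-\varepsilon$. Therefore
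$$
\lambda(\mathcal P\setminus\Phi)\le\phi_\Phi(\pi z)<(6/D)\,\xi(\pi z)\le(6/D)\,\lambda(\mathcal P^\circ).
$$
Adding the same bound for $\Phi'$ gives
$$
\lambda\bigl(\mathcal P\setminus(\Phi\cap\Phi')\bigr)<(12/D)\,\lambda(\mathcal P^\circ)\le\lambda(\mathcal P^\circ).
$$
Thus $\Phi\cap\Phi'=\{p\}$ with $p\in\mathcal P^\circ$, so $p$ is nonpermanent. The choice of $D$ gives $\psi_p(\pi z)\le1/56$. In particular, $z\in U_p$ and
$$
\ell_p(\pi z)\ge5.5\varepsilon\ge\ell_\Phi(\pi z)+0.5\varepsilon .
$$
Activity and (3) also imply $\|z-\pi z\|\le6\varepsilon$. The slope bound then gives $\ell_p(z)>\ell_\Phi(z)>f_H(z)$, so $p$ is not hidden. This proves the claim.

**Step 5: finding the certificate is expensive.** Fix an $(\varepsilon,\delta)$-valid procedure. Under $f_H$, let $N_\Phi$ count queries at which $\Phi$ is active, and let $N_p$ count queries in $U_p$. By Step 4,
$$
\sum_\Phi\min(N_\Phi,s)\le\min(N,sJ)+k\sum_{p\in R}\min(N_p,s).\tag{5}
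$$

We first bound the left side from below. The function $g=\max\{f_H,\ell_\Phi\}$ belongs to $\mathcal F$, and $g(z_\Phi)>\varepsilon$, whereas $f_H(z_\Phi)=-\varepsilon$. Truncate the run just before the $s$-th observation at a point where $\Phi$ is active. The truncated laws under $f_H$ and $g$ have relative entropy at most $(s-1)(6\varepsilon)^2/(2\sigma^2)\le0.045$. By Pinsker's inequality, their total variation distance is at most $0.15$.

The event $\{N_\Phi<s,\ z_\Phi\in\widehat S\}$ is determined by the truncated run and has probability at most $\delta$ under $g$. Hence $\mathbb P_{f_H}(N_\Phi<s)\le2\delta+0.15<1/2$. The left side of (5) therefore has expectation at least $sJ/2$ for every $H$.

Next, fix a nonpermanent $p$ and the status of all other points. Let $\mathbb P_{\rm vis}$ and $\mathbb P_{\rm hid}$ be the laws with $p$ visible and hidden. Truncate just before the $s$-th observation in $U_p$. Under $\mathbb P_{\rm hid}$, the Gaussian likelihood ratio of the truncated runs has second moment at most $\exp\{(s-1)(7\varepsilon)^2/\sigma^2\}\le2$. The variable $Y_p=\min(N_p,s)$ is determined by the truncated run. Cauchy–Schwarz gives
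$$
\mathbb E_{\rm vis}Y_p\le\sqrt{2\,\mathbb E_{\rm hid}Y_p^2}\le\sqrt{2s\,\mathbb E_{\rm hid}Y_p}.
$$
From now on, $\mathbb E$ also averages over $H$. Jensen's inequality and $q\le1/2$ yield
$$
\mathbb E[\mathbf 1\{p\in R\}Y_p]\le2q\sqrt{s\,\mathbb EY_p}.\tag{6}
$$

Suppose that $\mathbb E_{f_H}N\le k^{-1/4}sJ$ for every good $H$. Both $\min(N,sJ)$ and $\sum_pY_p$ are at most $\min(N,5sJ)$. Since $H$ is good with probability at least $1-1/k$, each has expectation at most $2k^{-1/4}sJ$. Combining (5), (6), and Cauchy–Schwarz gives
$$
\frac{sJ}2\le2k^{-1/4}sJ+2kq\sqrt{s\cdot5J\cdot2k^{-1/4}sJ}\le Ck^{-0.025}sJ,
$$
which is false for large $k$.

Thus some good $H$ satisfies $\mathbb E_{f_H}N>sMk^{2.75}$. By (4), this is at least $k^{0.35}\,\mathrm{OPT}(f_H,\varepsilon',\delta)$. Take $c_*=1/(20C_*)$. Then $\varepsilon^{-c_*}\le k^{0.1}$ and $\varepsilon'\le\varepsilon^{1+c_*}$. Since $\mathrm{OPT}$ is nonincreasing in its tolerance, the theorem follows. ∎

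## Appendix B Proofs of Lemmas

### B.1 Proof of Lemma 3.1

We may assume $S_{-\kappa\varepsilon}(f)\ne\varnothing$. Extend $f$ to $\mathbb R^d$ by $f(y)=\min_{x\in\mathcal X}\{f(x)+\|y-x\|\}$. The extension is convex and $1$-Lipschitz, and $f(y)\ge\|y\|-C$. Let $\Sigma=\{x\in\mathcal X:f(x)=-\varepsilon\}$.

**Minimal caps.** For $x\in\Sigma$, consider
$$
\mathcal V(s)=\int_{\mathbb R^d}\bigl(2\varepsilon+s\cdot(y-x)-f(y)\bigr)_+\,dy .
$$
This is finite for $\|s\|<1$. It is infinite for $\|s\|\ge1$, since the integrand is then bounded below on a tube around a ray. By Fatou's lemma, it attains its minimum at some $\|s\|<1$. For this $s$, define
$$
\ell_x(y)=2\varepsilon+s\cdot(y-x),\qquad g_x=\ell_x-f,\qquad D_x=\{g_x\ge0\}.
$$
The function $g_x$ is concave with $g_x(x)=3\varepsilon$, so $\{g_x=0\}$ is a null set. Differentiating $\mathcal V$ gives $\int_{D_x}(y-x)\,dy=0$. Thus $x$ is the centroid of the convex body $D_x$.

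By Minkowski's centroid inequality, $x-(y-x)/d\in D_x$ for every $y\in D_x$. Concavity then gives $g_x\le(d+1)g_x(x)=\kappa\varepsilon$. John's theorem, applied to $(D_x-x)\cap(x-D_x)$, gives a parallelepiped $\Pi_x$ centered at the origin with
$$
x+\Pi_x\subseteq D_x,\qquad D_x-D_x\subseteq2d^2\Pi_x .
$$
The body $D_x$ contains the ball of radius $\varepsilon$ about $x$. Also $3\varepsilon\operatorname{vol}(D_x)/(d+1)\le\mathcal V(s)\le\mathcal V(0)\le C$. Therefore $\Sigma$ splits into $O(L)$ classes, within each of which the volumes of $\Pi_x$ differ by at most a factor of two.

**Comparing caps.** With $C_1=(\kappa+1)d^2$, we claim that
$$
y\in D_x,\quad y\pm v\in D_{x'}\quad\Longrightarrow\quad v\in C_1\Pi_x.\tag{7}
$$
Indeed, $f(y+v)+f(y-v)\le2\ell_{x'}(y)\le2f(y)+2\kappa\varepsilon$. Hence $g_x(y+v)+g_x(y-v)\ge-2\kappa\varepsilon$, and each term is at least $-3\kappa\varepsilon$. By concavity, both points $x+(y\pm v-x)/(\kappa+1)$ belong to $D_x$. Subtracting them proves (7).

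**Covering.** Within each class, choose points successively, each outside the sets $x+\Pi_x$ of the earlier points, until the class is covered. This terminates because every $\Pi_x$ contains a centered ball of radius $c\varepsilon$.

For each chosen $x$, the polytope $R_x=(x+\Pi_x)\cap\mathcal X\cap\{\ell_x\le\kappa\varepsilon\}$ has $O(1)$ vertices. It contains $(x+\Pi_x)\cap\Sigma$ and lies in $S_{\kappa\varepsilon}(f)$. Fix $x_0\in S_{-\varepsilon}(f)$. Since $f\ge0$ on $\partial\mathcal X$, every point of $S_{-\varepsilon}(f)$ lies on a segment from $x_0$ to $\Sigma$. The polytopes $\operatorname{conv}(\{x_0\}\cup R_x)$ therefore cover $S_{-\varepsilon}(f)$ within $S_{\kappa\varepsilon}(f)$, and each is a union of $O(1)$ simplices. Hence some class contains at least $c\Delta(f,\kappa\varepsilon)/L$ chosen points. Denote them by $x_1,x_2,\dots$ in order of selection, and abbreviate $\Pi_i=\Pi_{x_i}$ and $D_i=D_{x_i}$.

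**Separation.** Let $\gamma=1/(2+2C_1)$. The sets $x_i+\gamma\Pi_i$ are disjoint. To see this, suppose $y$ belongs to two of them, with indices $i<j$. Then $y\in D_i$ and $y+\Pi_j/2\subseteq D_j$, so (7) gives $\Pi_j\subseteq2C_1\Pi_i$. It follows that $x_j-x_i\in\gamma(1+2C_1)\Pi_i\subseteq\Pi_i$, contrary to the selection rule.

If $x_j\in D_i$, then (7) with $y=x_j$ gives $\Pi_j\subseteq C_1\Pi_i$. Hence $x_j+\gamma\Pi_j\subseteq x_i+(2d^2+1)\Pi_i$. Comparing volumes shows that each $D_i$ contains at most a constant number $C_2$ of the points $x_j$.

A directed graph with outdegrees at most $C_2$ has an independent set containing a fraction $1/(2C_2+1)$ of its vertices. We may therefore keep a constant fraction of the points so that $x_j\notin D_i$ for all $i\ne j$. For these points, $\ell_{x_i}(x_j)<f(x_j)=-\varepsilon$, which proves (1). ∎

### B.2 Proof of Lemma 4.1

Consider a convex $O(1)$-Lipschitz function $\varphi$ on $[-1,1]^d$, evaluated with error at most $a$. We show that $O(\log^d(1/a))$ evaluations suffice for the smallest reported value to lie in
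$$
[\min\varphi-a,\ \min\varphi+3^da].\tag{8}
$$

For $d=1$, evaluate the two trisection points $p<p'$ of the current interval. If the report at $p$ is no larger, discard the part to the right of $p'$. By convexity, every discarded point has value at least $\varphi(p')-2a$. The other case is symmetric. When the interval has length at most $ca$, evaluate one point in it and stop. Some evaluated point has value at most $\min\varphi+2a$, which proves (8).

For $d>1$, apply this method to the minimum over the last $d-1$ coordinates. That function is convex and Lipschitz, and by induction it can be evaluated with error at most $3^{d-1}a$.

Taking $a=\alpha$ and returning the point with the smallest report proves part 1.

For part 2, let $G(s)=\max_{y\in\mathcal X}\{s\cdot(y-x)-f(y)\}$ for $s\in[-1,1]^d$. This function is convex and $2\sqrt d$-Lipschitz, with minimum $-f(x)$. By (8), it can be evaluated with error at most $a=3^d\alpha$. Apply (8) again to obtain $s$ and its reported value $\widehat G$. The function $\ell(y)=s\cdot(y-x)-\widehat G-a$ satisfies $\ell\le f$ and
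$$
\ell(x)\ge f(x)-(3^d+1)a\ge f(x)-\eta .
$$

For part 3, replace the first endpoint by the midpoint if the report there is at most $t$, and replace the second endpoint otherwise. The endpoint conditions are preserved. Once the segment has length at most $\eta$, either endpoint is a correct output. ∎

### B.3 Proof of Lemma A.1

Let $v_0,\dots,v_d$ be the vertices of $T$, and fix barycentric coordinates $\lambda(x)$ for each $x\in T$. For a small constant $\gamma$, divide $[0,1]$ into the bins $[0,\gamma\varepsilon]$ and $(\gamma\varepsilon(1+\gamma)^j,\gamma\varepsilon(1+\gamma)^{j+1}]$, $j\ge0$. Two points share a cell if all their corresponding coordinates share bins. There are $O(L)$ bins, and the largest coordinate, being at least $1/(d+1)$, can occupy only $O(1)$ of them. Hence there are $O(L^d)$ cells.

If $x,y$ share a cell, then $\lambda_i(y)\le(1+\gamma)\lambda_i(x)+\gamma\varepsilon$ for every $i$. The affine function $\varphi=(\kappa+1)\varepsilon-\ell$ satisfies $0\le\varphi\le C$ on $T$ and $\varphi(x)\le(\kappa+2)\varepsilon$. Therefore
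$$
\varphi(y)=\sum_i\lambda_i(y)\varphi(v_i)\le(1+\gamma)\varphi(x)+C(d+1)\gamma\varepsilon<\varphi(x)+\eta
$$
for sufficiently small $\gamma$. ∎
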